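# Integrability of the least action principle for matrix games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicator trajectories are the paths of zero cost in a least action problem on the simplex, posed in the Fisher-Rao-Shahshahani metric. For potential games this problem is equivalent to that of Svirezhev, and for other games it carries a magnetic term. We ask when its Hamiltonian system is completely integrable, with first integrals rational in the momenta and in the square roots of the frequencies. We answer the question for all real matrix games with any number of types. The integrable games form two families and one exceptional case. One family is built on a scalar trait and separates in elliptic coordinates. The other consists of dominance hierarchies with a uniform stake, and has integrals of higher degree that come from a spin chain. Rock-paper-scissors is not integrable in this sense, although its replicator equation is.

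## 1 Introduction

Svirezhev [2] found that the selection equations of population genetics obey a principle of least action. Raju and Krishnaprasad [1] develop this into an analogy between games and mechanics. They attach to a fitness map a Hamiltonian system on the cotangent bundle of the simplex, and work out its phase portrait for two types. The extremals that are not replicator trajectories also have a meaning: they describe the least unlikely ways for random drift to move a large population against selection [3, 4]. With two types, conservation of energy determines these paths. With more types, further first integrals are needed. This paper asks which games have them.

In section 2 we set up the Hamiltonian. Theorem 5.1 of [1] states that the replicator trajectories of every fitness map are extremals of Svirezhev's Lagrangian. We show that among matrix games this holds only for potential games. Adding a term linear in the velocity restores the statement for all games, and leaves the extremals of potential games unchanged. Our main result, theorem 2.1, lists the real matrix games for which the resulting system is integrable by rational functions of the momenta and of the square roots of the frequencies.

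In section 3 we construct the first integrals. The rest of the paper shows that the list is complete. Section 4 studies the linearized motion of a rare type along an edge of the simplex, by differential Galois theory. Section 5 settles games with three types, and section 6 passes to any number of types. Two longer computations are placed in the supplemental calculations.

**Historical Remark:** Earlier work on Hamiltonian and integrable games concerns the first order replicator or Lotka-Volterra equation itself, with a Poisson structure on its state space [5, 6, 7]. That is a different question, as rock-paper-scissors shows. Without selection our extremals are great circles [4], and the corresponding diffusion has been solved by separation of variables [8]. The two mechanisms used in section 3 are known. The first is the separation of the Neumann problem and its polynomial relatives [9, 10]. The second is the transfer matrix of the classical Heisenberg chain [11], which here gives a peakon system of the kind studied in [12, 13]. Our obstructions rest on the theory of Ziglin, Morales-Ruiz, Ramis and Simó [14, 15, 16], which was applied to other potentials on the two-sphere in [17]. What is new, to our knowledge, is the identification of the integrable games and the proof that there are no others.

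## 2 The variational principle and its Hamiltonian

Let $f=Bx$ be the fitness map of a real $n\times n$ matrix $B=[b_{ij}]$. Write $\bar f=\sum_i x_if^i$ and $\hat f^i=x_i(f^i-\bar f)$. Adding a constant to a column of $B$ does not change $\hat f$, so we take $b_{ii}=0$. Put $\Omega=B-B^T$ and
$$d_{ij}=b_{ij}+b_{ji},\qquad \omega_{ijk}=\Omega_{ji}+\Omega_{kj}+\Omega_{ik}.$$
The edge $\{i,j\}$ is *null* if $d_{ij}=0$. The game is a *potential game* if all $\omega_{ijk}$ vanish. Equivalently, $\Omega_{ij}=h_i-h_j$ for some vector $h$. In that case $[b_{ij}+h_j]$ is symmetric, and the form $\Theta=\sum_i f^i\,dx_i$ is exact on the simplex.

In the metric $\|v\|^2=\sum_i v_i^2/x_i$, the fitness variance is
$$U=\|\hat f\|^2=\sum_{i<j}x_ix_j(f^i-f^j)^2 .$$
Svirezhev's Lagrangian is $\|\dot x\|^2+U$. We use
$$L=\|\dot x-\hat f\|^2=\|\dot x\|^2+U-2\Theta(\dot x),$$
whose action is minimized by every replicator trajectory. With momenta $p\in\mathbb R^n$ taken modulo $\mathbf e=(1,\dots,1)$, its Hamiltonian is
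$$H=\tfrac14\|p\|^2+p\cdot\hat f=\sum_{i<j}H_{ij},\qquad H_{ij}=x_ix_j(p_i-p_j)\Big(\tfrac14(p_i-p_j)+f^i-f^j\Big). \tag{1}$$

Set $x_i=q_i^2$, so that $q$ lies on the unit sphere. From now on a dot denotes the derivative with respect to half the original time. Then $L=|\dot q|^2+U-\Theta(\dot x)$, and the energy is $E=|\dot q|^2-U$. Regard $U$ as a homogeneous quartic in $x$, with partial derivatives $U_i$. The Euler-Lagrange equations are
$$\ddot q_i=\big(U_i-5U-E+M_i\big)q_i,\qquad M_i=(\Omega\dot x)_i-x^T\Omega\dot x. \tag{2}$$
For motion along the edge $\{1,2\}$ we have $M_3=-\omega_{123}\,\dot x_1$.

**Proposition 2.1.** *All interior replicator trajectories of a matrix game are extremals of Svirezhev's Lagrangian if and only if the game is a potential game.*

*Proof.* For a potential game the two Lagrangians differ by a total derivative. Conversely, Svirezhev's equations are (2) without $M_i$. If the replicator trajectories solve both systems, then $M_i$ vanishes along them, and by continuity it does so on the edges too. Suppose $\omega_{123}\ne0$. Then $\hat f=0$ on all three edges of this triangle. Its six payoffs therefore vanish, so $\omega_{123}=0$, a contradiction. ∎

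**Remark 2.1.** The comparison made in supplemental section (a) of [1] treats $\partial f^k/\partial x_i$ and $\partial f^i/\partial x_k$ as equal. Their difference is the source of $M_i$.

**Definition 2.1.** A game is *integrable* if (1) has $n-1$ functionally independent, Poisson commuting first integrals that are rational in $q$ and the momenta.

Multiplying $B$ by a nonzero real number only rescales time and momenta, and we do so freely.

**Theorem 2.1.** *A real matrix game with $n\geq3$ types and zero diagonal is integrable if and only if, after renumbering the types, it has one of the following forms, with $a_1,\dots,a_n,\kappa,\beta$ real:*

- **(I)** $\ b_{ij}=(a_i-a_j)(\kappa a_i+\beta)$;
- **(II)** $\ b_{ij}=\kappa\,\mathrm{sgn}(a_i-a_j)$;
- **(III)** $\ b_{12}=b_{21}=-2\kappa$, $\ b_{ij}=-b_{ji}=\kappa$ *for* $i\le2<j$, *and all other entries are zero.*

*In each case the integrals can be chosen polynomial.*

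Form (I) has fitness $(a_i-\bar a)(\kappa a_i+\beta)$, where $\bar a=\sum_i a_ix_i$ is the mean trait. It includes every frequency independent fitness. In form (II) the higher ranked player wins a fixed stake, and ties in rank are allowed. In form (III) we call $\{1,2\}$ the *special pair*.

## 3 First integrals

In forms (I) and (II), group the types into classes of equal $a_i$. For each type $k$ that is not the first of its class, put
$$J_k=\sum_{j<k,\ a_j=a_k}x_jx_k(p_j-p_k)^2 .$$
Each summand is one quarter of the squared angular momentum in the $(q_j,q_k)$ plane. Thus the $J_k$ are differences of Casimir functions of nested rotation algebras. They commute with each other. They also commute with any function that depends on each class only through the sums of $x_i$, $x_ip_i$ and $x_ip_i^2$ over that class.

**Theorem 3.1.** *For a game of form (I), a complete commuting set of integrals is given by the $J_k$ together with*
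$$F_C=\sum_{i\in C,\ j\notin C}\frac{H_{ij}}{a_i-a_j},$$
*where $C$ runs over the classes not containing type 1. Games of form (III) are also integrable.*

*Proof.* Let $F(z)=\sum_{i<j}H_{ij}/\big((z-a_i)(z-a_j)\big)$. Suppose first that the $a_i$ are distinct. The roots $\lambda_1,\dots,\lambda_{n-1}$ of $\sum_i x_i/(z-a_i)$ are coordinates on the open simplex, and $\partial x_i/\partial\lambda_k=x_i/(\lambda_k-a_i)$. Their conjugate momenta $\pi_k$ and the fitness satisfy
$$\sum_i\frac{x_ip_i}{\lambda_k-a_i}=\pi_k,\qquad \sum_i\frac{x_if^i}{\lambda_k-a_i}=-(\kappa\lambda_k+\beta).$$
Lagrange's identity, with weights $x_i/(\lambda_k-a_i)$ of sum zero, gives
$$F(\lambda_k)=\pi_k\big(\kappa\lambda_k+\beta-\tfrac14\pi_k\big).$$
Now $F(z)\prod_i(z-a_i)$ is a polynomial of degree at most $n-2$. Its $n-1$ coefficients are determined by these $n-1$ separated relations, so they commute, as in any Stäckel system. By continuity, $\{F(z),F(w)\}=0$ for arbitrary $a_i$. The $F_C$ are residues of $F$, and $H$ is its coefficient of $z^{-2}$ at infinity. Hence all the stated functions commute with each other and with $H$.

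For independence, take $x_i$ proportional to $\epsilon^i$ and let $\epsilon\to0$. The dominant term of $F_C$ is the one with $i=\min C$ and $j=1$. The dominant term of $J_k$ is its first. After scaling its rows, the Jacobian with respect to $p_2,\dots,p_n$ tends to a triangular matrix whose diagonal is generically nonzero.

Finally, take form (I) with $a=(1,-1,0,\dots,0)$ and $\beta=0$. Then $\Theta=dW$ with $W=\kappa\big(x_1+x_2-\tfrac12(x_1-x_2)^2\big)$. Rotating the $(q_1,q_2)$ plane by $\pi/4$ turns $W$ into $\kappa(x_1+x_2-2x_1x_2)$, which is the potential of form (III). ∎

**Theorem 3.2.** *For a game of form (II) with $\ell$ classes, a complete commuting set of integrals is given by the $J_k$ together with $F_2,\dots,F_\ell$, where*
$$F_k=\sum_{a_{i_1}>\dots>a_{i_k}}x_{i_1}\cdots x_{i_k}\,(p_{i_1}-p_{i_2})\cdots(p_{i_{k-1}}-p_{i_k})\,(p_{i_1}-p_{i_k}+4\kappa).$$

*Proof.* Number the types and the classes by decreasing $a$. To each class $C$ attach the matrix
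$$K=\sum_{i\in C}x_i\begin{pmatrix}1\\p_i\end{pmatrix}\begin{pmatrix}p_i&-1\end{pmatrix}.$$
Its entries satisfy $\{K_{ab},K_{cd}\}=\delta_{ad}K_{cb}-\delta_{cb}K_{ad}$, and entries from different classes commute. Let $\Pi$ be the flip of $\mathbb C^2\otimes\mathbb C^2$. For $T(z)=z+K$, the tensor of brackets $\{T(z)\otimes T(w)\}$ equals $[\Pi,T(z)\otimes T(w)]/(z-w)$, up to a fixed sign. This relation passes to products of independent factors and is preserved by a constant factor. It implies that the traces commute [11]. Now
$$\operatorname{tr}\left[\begin{pmatrix}1&0\\4\kappa&1\end{pmatrix}(z+K_1)\cdots(z+K_\ell)\right]=2z^\ell-4\kappa z^{\ell-1}\sum_i x_i-\sum_{k\geq2}F_kz^{\ell-k}.$$
So the $F_k$ commute. They involve only differences of momenta, and therefore descend to the simplex. Since $B$ is skew, $p\cdot\hat f=\sum_{i<j}b_{ij}x_ix_j(p_i-p_j)$. Hence $4H=F_2+\sum_kJ_k$.

Independence follows as before, since the dominant term of $F_k$ is the chain formed by the first types of the first $k$ classes. ∎

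## 4 Variational equations along an edge

We complexify the sphere and use the following result.

**Theorem 4.1** (Morales-Ruiz, Ramis and Simó [15, 16]). *Suppose an algebraic Hamiltonian system has a complete set of commuting rational first integrals, and let $\Gamma$ be a nonstationary complex orbit.*

*(a) The monodromy group of the variational equation of any order along $\Gamma$ has an abelian subgroup of finite index.*

*(b) If $\Gamma$ is algebraic, the differential Galois group of the first variational equation over $\mathbb C(\Gamma)$ has abelian identity component.*

Call a game *admissible* if (a) and (b) hold for all its nonstationary orbits. These properties pass to invariant submanifolds, so subgames of an admissible game are admissible. They also survive *merging*. If $B$ is invariant under the exchange of two types $i$ and $l$, then the sphere $q_i=q_l$ is invariant. It carries the game obtained by deleting $l$ and setting $b_{ii}=b_{il}/2$.

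Fix three types $1,2,3$ of an admissible game. On the edge $x_1=s$, $x_2=1-s$, let a prime denote $d/ds$, and put
$$m=s(1-s),\quad \delta=f^1-f^2,\quad \phi=f^3-f^2,\quad r=\phi-s\delta,\quad v=2m\delta,\quad \omega=\omega_{123}.$$
Then $\delta'=-d_{12}$, and
$$U=m\delta^2,\qquad U_3=r^2+m\delta^2+v(b_{13}-b_{23}),\qquad b_{13}-b_{23}=r'+2\delta+\omega .$$
By (2), the variation $\eta$ of $q_3$ along an orbit in the edge satisfies
$$\ddot\eta=k\eta,\qquad k=r^2+vr'+\omega(v-\dot s)-E,\qquad \dot s^2=R:=v^2+4Em. \tag{3}$$
We use energies for which $R$ has simple roots. The orbit is a finite cover of the curve $\dot s^2=R$. So the Galois group $G\subset SL_2(\mathbb C)$ of (3) over that curve has abelian identity component.

A product $P$ of two solutions satisfies
$$\dot P^2-2P\ddot P+4kP^2=\text{constant}, \tag{4}$$
because the left side is the square of their Wronskian.

**Lemma 4.1.** *Consider, more generally, $\ddot\eta=k\eta$ with $k=k_0(s)-\omega\dot s-E$ and $\dot s^2=4m(E+u(s))$, where $k_0$ and $u$ are real polynomials. Suppose that $G$ has abelian identity component whenever the curve is smooth.*

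*(i) If some monodromy eigenvalue is not a root of unity, then $G$ permutes two lines $\mathbb C\eta_1,\mathbb C\eta_2$ and has no nontrivial unipotent element. The square of $P=\eta_1\eta_2$ is a polynomial in $s$ and $\dot s$. In particular $P$ cannot tend to zero at all points at infinity.*

*(ii) The hypothesis of (i) holds for infinitely many $E$ if $\omega\neq0$. The same is true if $\omega=0$, $u=0$ and $k_0$ is the square of a nonzero real polynomial.*

*(iii) In either situation of (ii), we cannot have both $\deg k_0=2$ and $\deg u\le1$.*

*Proof.* (i) The identity component contains a maximal torus and is abelian, so it is that torus. Hence $G$ lies in its normalizer and sends $P$ to $\pm P$. Thus $P^2$ is rational, and it has no pole on the affine curve.

(ii) Put $s=\sin^2\theta$, so that $\dot\theta^2=E+u$. For large $E$ the equation reads
$$\eta_{\theta\theta}+\eta=\epsilon g(\theta)\eta+O(\epsilon^2).$$
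Here $\epsilon=E^{-1/2}$ and $g=-\omega\sin2\theta$ in the first situation, while $\epsilon=E^{-1}$ and $g=k_0$ in the second. The monodromy over $[0,2\pi]$ is $1+\epsilon N+O(\epsilon^2)$, where
$$\det N=\int g\cos^2\theta\int g\sin^2\theta-\Big(\int g\sin\theta\cos\theta\Big)^2\ne0 .$$
So its eigenvalues vary with $E$.

(iii) At each point at infinity $P$ has a Puiseux expansion in $s$. So $(\dot P/P)^2$ and $\ddot P/P$ are $O(s)$, whereas $k$ grows like $s^2$. Then (4) forces $P\to0$, contrary to (i). ∎

When $\omega=0$, equation (3) descends to the $s$-line as $R\eta''+\frac12R'\eta'=k\eta$. Its exponents at the roots of $R$ are $0$ and $\frac12$. Its monodromy group on the $s$-line is therefore generated by involutions.

### 4.1 Edges that are not null

**Lemma 4.2.** *If $\delta'\ne0$, then $\omega=0$. Moreover, with $\alpha=\phi'/\delta'$,*
$$\phi=\alpha\delta+\alpha(1-\alpha)\delta'\qquad\text{or}\qquad\phi=\tfrac12\delta .$$

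*Proof.* At infinity, $R\sim4\delta'^2s^6$ and $k\sim5\delta'^2s^4$. So the equation is Fuchsian, and its solutions behave like $s^{1/2}$ or $s^{-5/2}$.

Suppose $\omega\ne0$, and take $P$ from lemma 4.1. Since $P^2=O(s^2)$ on both sheets and $\dot s$ grows like $s^3$, the polynomial $P^2$ depends on $s$ alone. By (4) so does $k$, which is false. Hence $\omega=0$.

Now work on the $s$-line. Put $s=\Lambda z$ and $E=\delta'^2\Lambda^4$, and let $\Lambda\to\infty$. The equation tends to the one with $R=4z^2(z^4-1)$ and $k=5z^4-1$. That equation has the solutions
$$z^{1/2}\quad\text{and}\quad z^{1/2}Y,\qquad Y=\int\frac{dz}{z^2\sqrt{z^4-1}} .$$
The period of $Y$ around the roots $1$ and $i$ is $\pm2(1-i)\int_1^\infty dY\ne0$. So one limiting monodromy matrix is a nontrivial unipotent. For large $E$, the 60th power of the corresponding matrix is not scalar. This excludes the tetrahedral, octahedral and icosahedral projective groups.

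The monodromy group must therefore preserve a line or a pair of lines. So there is a product $P\neq0$ of two solutions, possibly equal, that each generating involution sends to $\pm P$. Then $P^2$ is a polynomial, and by the exponents at infinity it has degree two. Write $P^2=(s-s_1)(s-s_2)$.

If $s_1\neq s_2$, both are roots of $R$. Suppose that one of them differs from $0$ and $1$ for arbitrarily large $E$. A subsequence of $P/\Lambda$ then tends to $\sqrt{(z-z_1)(z-z_2)}$ with $z_1^4=1$. This limit lies in the span of $z$, $zY$ and $zY^2$, whose only algebraic elements are the multiples of $z$. That is a contradiction. So for some $E$ we may take $P=s-\sigma$ or $P=\sqrt m$.

For these two functions, the left side of (4) is affine in $E$, with constant slope $4\sigma(1-\sigma)$ or $1$ respectively. Hence (4) also holds at $E=0$, with $\dot s=v$. Writing $\rho=vP'-2rP$, it becomes
$$\rho^2-2Pv\rho'=\text{constant}. \tag{5}$$

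If $P=s-\sigma$, then $\rho=2(1-\sigma)s\delta-2P\phi$ has degree at most two, while $Pv$ has degree four. By (5), $\rho$ is constant. The vanishing of its quadratic and linear coefficients gives $\alpha=1-\sigma$ and the first alternative.

If $P=\sqrt m$, then $\rho=P\psi$ with $\psi=\delta-2\phi$. Equation (5) gives $\psi^2-2m'\delta\psi-4m\delta\psi'=0$. The cubic coefficient shows that $\psi'=0$, and then the quadratic coefficient shows that $\psi=0$. ∎

### 4.2 Null edges

On a null edge $\delta$ is constant. If $\delta=0$, then $u=0$ and $k_0=\phi^2$. Lemma 4.1(iii) then gives
$$\delta=0\ \Longrightarrow\ \phi\text{ is constant}. \tag{6}$$
Otherwise scale $B$ so that $\delta=1$, and write $r=\mu(1-s)-\nu s$. At $E=0$, on the branch $\dot s=2m$, equation (3) has the solutions
$$\eta_0=s^{\mu/2}(1-s)^{\nu/2},\qquad \eta_0\int s^{-\mu-1}(1-s)^{-\nu-1}ds. \tag{7}$$
For general $E$ there are two points at infinity, $\infty_+$ and $\infty_-$, where $\dot s\sim\pm2m$. Both are regular singular points. The exponents of growth in $s$ are $(-1\pm D)/2$, where
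$$D_+=\mu+\nu+1,\qquad D_-^2=D_+^2-4\omega .$$

**Lemma 4.3.** *Let $\delta=1$, and suppose that $\omega=0$ or $\omega=2(\mu+\nu-1)$. If neither $\mu$ nor $\mu+\nu$ is an integer, then*
$$\tau(\mu,\nu):=\mu\nu-\mu^2+\mu+\nu-1-\omega=0 .$$
*The same holds with $\mu$ and $\nu$ exchanged.*

*Proof.* We have $\pm D_-=D_+$ or $\pm D_-=D_+-4$. So neither exponent difference is an integer.

For small $E$, work outside two small discs around $0$ and $1$, on the sheet $\dot s=2m+E+O(E^2)$. Let $T_0$ and $T_1$ be the monodromies around these discs. Since $\mu\notin\mathbb Z$, the matrix $T_0$ has distinct eigenvalues, and one of its eigenvectors $\eta$ is close to $\eta_0$. Write $\dot\eta/\eta=r+Ey+O(E^2)$. Equation (3) gives
$$2my'+2ry=\mu+\nu-1-\omega .$$
The only solution that is single valued around $0$ is the holomorphic one. It has $y(0)=(\mu+\nu-1-\omega)/(2\mu)$. So the logarithm of the eigenvalue is
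$$\oint\frac{r+Ey}{2m+E}\,ds+O(E^2)=\pi i\Big(\mu+\frac{\tau(\mu,\nu)}{2\mu}E\Big)+O(E^2).$$

Suppose $\tau\ne0$. Then lemma 4.1(i) applies for suitable small $E$, with the two eigenlines of $T_0$. Since $T_1$ fixes the line of $\eta_0$ at $E=0$, it does not exchange these lines. Hence the loop around $\infty_+$ does not exchange them. Neither does the loop around $\infty_-$, which is homologous to it up to sign. So $\eta_1$ and $\eta_2$ are the two Frobenius solutions at each point at infinity. This gives $P=O(1/s)$ at both points, contrary to lemma 4.1(i).

Exchanging types 1 and 2 and negating $B$ exchanges $\mu$ and $\nu$. ∎

**Lemma 4.4.** *Let $\mu,\nu$ be integers with $\mu+\nu\geq0$. Consider the operator*
$$\mathcal D_0+\epsilon\mathcal D_1=R\partial_s^2+\tfrac12R'\partial_s-k,\qquad R=4m^2+\epsilon R_1,\quad k=r^2+2mr'+\epsilon k_1 .$$
*Assume that $\deg R_1\le2$, that $k_1$ is constant, and that $R$ has simple roots for generic $\epsilon$. If $\eta_0\mathcal D_1\eta_0/m$ has a nonzero residue at infinity, then for generic $\epsilon$ the Zariski closure of the monodromy group contains $SL_2(\mathbb C)$.*

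*Proof.* The exponents of growth at infinity are $(\mu+\nu)/2$ and $-1-(\mu+\nu)/2$. The coefficient of the logarithm in the Frobenius expansion is a polynomial in $\epsilon$. If it vanished identically, there would be a formal solution $\eta_0+\epsilon\eta_1+\cdots$ free of logarithms. It would satisfy
$$\big(2m(\eta_0\eta_1'-\eta_0'\eta_1)\big)'=-\frac{\eta_0\mathcal D_1\eta_0}{2m}.$$
This is impossible, because the left side has no residue. So for generic $\epsilon$ the monodromy at infinity is not semisimple.

If the closure did not contain $SL_2$, the group would then be reducible. Its invariant line would be spanned by the solution that decays at infinity. Since the group is generated by involutions, the square of this solution would be an entire function tending to zero, which is impossible. ∎

## 5 Games with three types

We call a subgame with three types a *triangle*. Its *rank* is the rank of the quadratic form $\xi^TB\xi$ on the plane $\xi_1+\xi_2+\xi_3=0$. An edge is null exactly when its direction is isotropic for this form. The next two lemmas are proved in the supplemental calculations.

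**Lemma 5.1.** *In an integrable game, a triangle of rank two with $\omega=0$ has two null edges.*

**Lemma 5.2.** *Rock-paper-scissors, the skew game with $b_{12}=b_{23}=b_{31}\neq0$, is not admissible.*

**Theorem 5.1.** *Every triangle of an integrable game has form (I), (II) or (III).*

*Proof.* **Case 1: $\omega\ne0$.** By lemma 4.2 all three edges are null, so the matrix is skew. Put $w_1=b_{23}$, $w_2=b_{31}$ and $w_3=b_{12}$. Since $\omega=-2\sum w_i$, we may scale so that $\sum w_i=1$. On the edge $\{1,2\}$ we have $\delta=w_3$ and $\phi'=1$. So (6) gives $w_3\neq0$, and likewise $w_1,w_2\ne0$. In the normalization of section 4.2, this edge has
$$\mu=-\frac{w_1}{w_3},\quad \nu=-\frac{w_2}{w_3},\quad \omega=2(\mu+\nu-1),\quad \tau(\mu,\nu)=(1-\mu)(1-\nu)-\mu^2 .$$

We claim that $N=1/w_3=1-\mu-\nu$ is an integer. Suppose it is not.

- If neither $\mu$ nor $\nu$ is an integer, lemma 4.3 gives $\mu^2=\nu^2=(1-\mu)(1-\nu)$. Then $\mu=-\nu$ or $\mu=\nu=\frac12$, and both make $N$ an integer.
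- Otherwise, say $\nu\in\mathbb Z$ and $\mu\notin\mathbb Z$. Then $\tau(\mu,\nu)=0$ shows that $\nu\neq1$ and that $\mu$ is an algebraic integer, hence irrational. On the edge $\{2,3\}$ the two parameters are $-\nu/\mu$ and $1/\mu$. They and their sum are irrational, which is the situation just excluded.

This proves the claim, and by symmetry every $1/w_i$ is an integer.

Suppose $N\geq2$. By lemma 4.1 there is no logarithm at $\infty_+$ for infinitely many $E$. The coefficient of the logarithm is polynomial in $E$, so it also vanishes at $E=0$. By (7), this says that $\binom{-\nu-1}{N-2}=0$. Hence $\mu,\nu\le-1$, that is, $w_1,w_2\geq w_3>0$. The same argument now applies to every edge, so the $w_i$ are equal. Lemma 5.2 excludes this.

Thus each $w_i$ either equals $1$ or is negative. As their sum is $1$, they are $1,1,-1$ in some order. This is form (II) with three distinct ranks, which we call a *strict* triangle.

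**Case 2: $\omega=0$ and the rank is at most one.** In rank zero, $b_{ij}=(h_i-h_j)/2$, which is form (I). In rank one, $d_{ij}=\kappa(a_i-a_j)^2$ with $\kappa\neq0$ and the $a_i$ not all equal. We can renumber and normalize so that $a=(1,0,\alpha)$ with $\alpha\ne\frac12$. Then $\delta'=-\kappa$ and $\phi'=\alpha\delta'$, so the first alternative of lemma 4.2 holds. Writing $b_{12}=\kappa+\beta$, it reads $b_{32}=\alpha(\kappa\alpha+\beta)$. A potential triangle is determined by the $d_{ij}$, $b_{12}$ and $b_{32}$, so this one has form (I). This case used only admissibility.

**Case 3: $\omega=0$ and the rank is two.** By lemma 5.1 we may take $\{1,3\}$ and $\{2,3\}$ to be null. After scaling, and up to a uniform fitness,
$$f=(x_2+\beta_1,\ x_1+\beta_2,\ 0).$$
On the edge $\{1,2\}$, lemma 4.2 gives $\beta_1+\beta_2=0$ or $\beta_1+\beta_2=-1$. By (6), $\beta_1\beta_2\ne0$. The edge $\{1,3\}$ has parameters
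$$\mu=\beta_2/\beta_1,\qquad \nu=1-(1+\beta_2)/\beta_1 .$$

Suppose $\beta_1+\beta_2=0$, and number the types so that $\beta_1<0$. Then $\mu=-1$ and $\nu>2$. Since $\tau(\nu,-1)=-\nu^2-2\neq0$, lemma 4.3 gives $\nu=N+1$ for an integer $N\geq2$. Apply lemma 4.4 with $\epsilon=E$ and $\mathcal D_1=4m\partial_s^2+2m'\partial_s+1$. We find
$$\frac{\eta_0\mathcal D_1\eta_0}{m}=\frac{(1-s)^N}{s^2}\Big(\frac2s+\frac{N(N+1)}{1-s}+1-N^2\Big).$$
The only finite pole is at $0$, and its residue is $N(N-1)\ne0$. This contradicts admissibility.

So $\beta_1+\beta_2=-1$ and $\nu=2$. By lemma 4.3, $\mu$ is an integer or a root of $\mu^2-3\mu-1$. The edge $\{2,3\}$ gives the same condition for $1/\mu$. Together they force $\mu=\pm1$. Since $\beta_1+\beta_2\ne0$, we get $\beta_1=\beta_2=-\frac12$, which is form (III). ∎

## 6 Games with any number of types

We now complete the proof of theorem 2.1. Sufficiency was shown in section 3, so let $B$ be integrable. Inspection of the three forms gives the following rule.

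> (∗) A triangle that has a non-null edge, and also a null edge $\{i,j\}$ with $b_{ij}\ne0$, has form (III). Its special pair is the non-null edge.

### 6.1 Games that are not potential

By theorem 5.1 there is a strict triangle, say with $b_{12}=b_{13}=b_{23}=1$. Let $l$ be any other type.

Suppose $d_{il}\ne0$ for some $i\le3$. By (∗), the subgame on $\{1,2,3,l\}$ is invariant under the exchange of $i$ and $l$, and $b_{il}\ne0$. Merging these two types gives an admissible triangle with $\omega\ne0$ and a non-null edge. This contradicts lemma 4.2, so the three edges $\{i,l\}$ are null.

Put $y_i=b_{il}$. For $i<j\le3$, the triangle $\{i,j,l\}$ is potential or strict. So either $y_i-y_j=1$, or else $y_i\geq y_j$ and both are $\pm1$. If some $y_i$ lies outside $\{0,\pm1\}$, these conditions leave only $y=(2,1,1)$ and $y=(-1,-1,-2)$. After renumbering, both give the skew game on four types with $b_{14}=2$ and all other entries above the diagonal equal to $1$.

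We exclude this game. On its face $x_3=0$ it is a potential game, with $U=x_1+x_4-(x_1-x_4)^2$. So the circle $q_3=0$, $q_1=q_4$ is invariant. With $s=x_2$, equation (2) gives for the variation of $q_3$
$$\ddot\eta=(s^2+2s-2-2\dot s-E)\eta,\qquad \dot s^2=4m(E+1-s).$$
This contradicts lemma 4.1(iii).

Hence every $y_i$ is $0$ or $\pm1$, and at most one of them is zero. So $l$ itself lies in a strict triangle with entries $\pm1$. Applying the same argument to that triangle, for each $l$, shows that $B$ is skew with entries in $\{0,\pm1\}$. Every triangle is potential or strict, so the relation $b_{ij}\geq0$ is transitive. The game has form (II).

### 6.2 Potential games containing a triangle of form (III)

Let $\{1,2,3\}$ have form (III), with special pair $\{1,2\}$ and $\kappa=1$. Let $l$ be any other type.

Suppose $d_{3l}\ne0$. By (∗), the triangles $\{1,3,l\}$ and $\{2,3,l\}$ have form (III), with special pair $\{3,l\}$ and $\kappa=-1$. Merge $3$ and $l$, and restore the zero diagonal. The resulting admissible potential triangle has
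$$d_{12}=-4,\qquad d_{13}=d_{23}=-1,\qquad b_{13}=b_{23}=0 .$$
Its rank is one. But form (I) with these $d_{ij}$ requires $b_{13}+b_{23}=-2$. This contradicts case 2 of theorem 5.1, so $d_{3l}=0$.

Suppose next that $d_{1l}\ne0$. By (∗), $\{1,l,3\}$ has form (III) with $\kappa=1$. If also $d_{2l}\ne0$, then $d_{12}=d_{1l}=d_{2l}=-4$, which none of the three forms allows. So $d_{2l}=0$. The triangle $\{1,2,l\}$ then has form (I), with $b_{2l}=b_{l2}=0$. Thus $l$ duplicates type 2 in the subgame on $\{1,2,3,l\}$.

In this subgame the angular momentum in the $(q_2,q_l)$ plane is conserved. Take an orbit with $q_1=0$, $E=0$ and squared angular momentum $\epsilon$, and put $s=x_2+x_l$. The variation of $q_1$ obeys the equation of lemma 4.4, with
$$(\mu,\nu)=(1,2),\qquad R_1=-4(1-s),\qquad k_1=0 .$$
Here $\mathcal D_1=-4(1-s)\partial_s^2+2\partial_s$, and
$$\eta_0\mathcal D_1\eta_0/m=s^{-2}+3s^{-1}-6 .$$
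So for generic $\epsilon$, the closure of the monodromy group on the $s$-line contains $SL_2$.

The orbit is recovered from $\sqrt s$, $\sqrt{1-s}$, $\sqrt R$ and the angle $\int\sqrt\epsilon\,ds/(s\sqrt R)$. Hence loops in the second derived subgroup of the fundamental group of $\{sR\neq0\}$ lift to closed loops on the orbit. Their monodromies are still Zariski dense in $SL_2$, contrary to theorem 4.1(a).

So $d_{1l}=0$, and likewise $d_{2l}=0$. The triangle $\{1,2,l\}$ then has form (III) with $\kappa=1$. Repeating the argument with $l$ in place of $3$ shows that all edges between types outside $\{1,2\}$ are null. For two such types $l$ and $l'$, the relation $\omega_{1ll'}=0$ gives $b_{ll'}=0$. The game has form (III).

### 6.3 Potential games whose triangles all have form (I)

Write $2b_{ij}=d_{ij}+h_i-h_j$. If all $d_{ij}$ vanish, the game has form (I).

Otherwise, note that two non-null edges of a triangle have the same sign, and that no triangle has exactly one non-null edge. So all nonzero $d_{ij}$ have one sign, which we take to be positive. On any triangle with a non-null edge, the numbers $\sqrt{d_{ij}}$ are the distances between three points of a line. The values $h_i$ are those of a monic quadratic at these points.

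Let type 1 maximize $h$. By strict convexity, it never lies strictly between the other two points of a triangle. Hence the numbers $a_i=\sqrt{d_{1i}}$ satisfy $d_{ij}=(a_i-a_j)^2$ for all $i,j$. Now fix a non-null edge. The triangles containing it show that $h_i=a_i^2+2\beta a_i+\text{constant}$, with the same $\beta$ for all $i$. Therefore $b_{ij}=(a_i-a_j)(a_i+\beta)$, which is form (I). This proves theorem 2.1. ∎

## 7 Conclusion

For linear fitness, rational integrability of the least action dynamics can be read off from the payoff matrix. Svirezhev's selection problem is integrable exactly in forms (I) and (III). Among the remaining games, only dominance hierarchies with a uniform stake are integrable. The theorem makes no claim about smooth or transcendental first integrals. It also leaves open nonlinear fitness maps, such as those that represent mutation and migration in [1].

## A Supplemental Calculations

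### (a) Proof of lemma 5.1

Suppose the triangle has at most one null edge. Add column constants so that its $3\times3$ block $B_0$ is symmetric. The quadratic form has two distinct complex isotropic lines, and one of them is not an edge direction. So there is $\xi\in\mathbb C^3$ with
$$\textstyle\sum_i\xi_i=0,\qquad \xi^TB_0\xi=0,\qquad \xi_1\xi_2\xi_3\ne0 .$$
Put $\zeta_i=\sqrt{\xi_i}$ and $\gamma_i=\zeta_i(B_0\xi)_i$. Then $\zeta\cdot\zeta=\zeta\cdot\gamma=0$.

In $\mathbb C^3$, an isotropic vector orthogonal to $\zeta$ is a multiple of $\zeta$. So $\gamma\cdot\gamma=0$ would give $B_0\xi\in\mathbb C\mathbf e$, contrary to rank two. We may therefore choose a basis $\zeta,\zeta^*,u_1,\dots,u_{n-2}$ of $\mathbb C^n$ in which:

- the $u_j$ are orthonormal, and orthogonal to $\zeta$ and $\zeta^*$;
- $u_1$ is proportional to $\gamma$;
- $\zeta^*\cdot\zeta^*=0$ and $2\zeta\cdot\zeta^*=1$.

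Introduce birational coordinates on the sphere by
$$q=\frac1y\Big(\zeta+\sum_j\theta_ju_j+(y^2-\theta\cdot\theta)\zeta^*\Big),\qquad dq\cdot dq=\frac{d\theta\cdot d\theta-dy^2}{y^2}.$$
Give $y$ and the $\theta_j$ weight $1$, and their momenta weight $-4$. The frequencies of the three chosen types have lowest weight $-2$. The other frequencies have weight at least $0$. So the lowest weight part of $\Theta$ comes from $B_0$ alone, and equals $dW_0$ with
$$W_0=c\,\theta_1/y^4,\qquad c\ne0 .$$
The lowest weight part of $H$ is $H_0=\frac14\|p\|^2+\langle p,dW_0\rangle$.

We claim that $H_0$ is integrable. This is a version of Ziglin's lemma [14]. The lowest weight part of a rational function is the quotient of those of its numerator and denominator. The Poisson bracket is homogeneous, so lowest weight parts of commuting functions commute.

Let $\mathcal K$ be the field generated by the integrals, and let $\mathcal K_0$ be the field generated by the lowest weight parts of its elements. Any $n$ of the $2n-2$ coordinates satisfy a polynomial relation over $\mathcal K$. The terms of lowest weight in that relation give a nontrivial relation over $\mathcal K_0$. Hence $\mathcal K_0$ has transcendence degree at least $n-1$, which proves the claim.

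Up to a total derivative, a constant factor and a rescaling of time, the Lagrangian of $H_0$ is
$$\frac{\dot\theta\cdot\dot\theta-\dot y^2}{y^2}+\frac{y^2-16\theta_1^2}{y^8}.$$
It has the orbit $\theta=0$, $\dot y^2=y^2(1-y^{-6})$. Along this orbit the variation $\eta$ of $\theta_1$ satisfies $\frac{d}{dt}(\dot\eta/y^2)=-16\eta/y^8$. With $z=y^{-6}$ and $\vartheta=z\,d/dz$, this is the hypergeometric equation
$$\vartheta\big(\vartheta+\tfrac13\big)\eta=z\big(\vartheta^2+\tfrac56\vartheta-\tfrac49\big)\eta .$$
Its exponent differences are $\frac13$, $\frac12$ and $\sqrt{89}/6$. By Kimura's theorem [18], when two of the differences are $\frac13$ and $\frac12$, the identity component of the Galois group can be solvable only if the third is rational. This contradicts theorem 4.1(b). ∎

### (b) Proof of lemma 5.2

Scale so that $b_{12}=\frac14$. Use the canonical pairs $(\sigma,\gamma)$ and $(x_3,w)$, where
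$$\sigma=\tfrac12(x_1-x_2),\qquad \gamma=p_1-p_2+1,\qquad w=p_3-\tfrac12(p_1+p_2).$$
With $m=\frac14-\sigma^2$, we have
$$4H=\Big(m-\frac{x_3}2+\frac{x_3^2}4\Big)(\gamma^2-\gamma)+x_3\Big[(1-x_3)\Big(w^2+\frac34-\gamma+\frac{\gamma^2}4\Big)+2\sigma w(2-\gamma)\Big].$$
Consider the zero energy orbit $\gamma=0$ in the edge $\{1,2\}$. Near it, $H=0$ is solved by $\gamma=x_3\gamma_1+x_3^2\gamma_2+\cdots$, where
$$m\gamma_1=w^2+4\sigma w+\tfrac34,\qquad m\gamma_2=m\gamma_1^2-\big(\tfrac12+2\sigma w\big)\gamma_1-w^2-\tfrac34 .$$
With $\sigma$ as time, the transverse motion on this level has Hamiltonian $-\gamma$. In the canonical variables $(q_3,2q_3w)$, the terms $x_3\gamma_1$ and $x_3^2\gamma_2$ are quadratic and quartic.

The group of 3-jets of the holonomy of this motion is a quotient of the monodromy group of the third variational equation. So it suffices to find two holonomy maps such that no positive powers of their 3-jets commute.

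The linearized motion has the general solution
$$x_3=\sigma^2my^2,\qquad w=-\frac1{4\sigma}-g,\qquad y=C_0+C_1Y,\qquad g=\frac{C_1}{\sigma^2my},$$
where $C_0,C_1$ are constants and
$$Y=\int_\infty^\sigma\frac{d\sigma}{\sigma^2m^2}=-\frac1{5\sigma^5}-\frac1{14\sigma^7}-\cdots .$$
The integrand has a nonzero residue at $\sigma=\frac12$. So the holonomy $T$ of a double loop around $\frac12$ has linear part $(C_0,C_1)\mapsto(C_0+cC_1,\,C_1)$, with $c\ne0$.

The holonomy $T_\infty$ of a large circle has trivial linear part. By variation of constants, its cubic part is a nonzero multiple of the Hamiltonian vector field of the quartic form
$$\Phi(C_0,C_1)=\frac1{2\pi i}\oint x_3^2\gamma_2\,d\sigma,$$
evaluated on the linearized solutions. Substitution gives
$$m\gamma_2=\frac{m^2}{4\sigma^4}-1-\frac{8\sigma^2-1}{4\sigma^3}\,g+O(g^2).$$
So the coefficient of $C_0^3C_1$ in $x_3^2\gamma_2$ is
$$(m^3-4\sigma^4m)\,Y-2\sigma+\frac1{4\sigma}.$$
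Since $m^3-4\sigma^4m=3\sigma^6-\frac14\sigma^4+O(\sigma^2)$, the coefficient of $C_0^3C_1$ in $\Phi$ is
$$-\frac3{14}+\frac1{20}+\frac14=\frac3{35}\neq0 .$$
Thus $\Phi$ depends on $C_0$, and is not invariant under any nontrivial shear $C_0\mapsto C_0+jcC_1$. So no positive powers of the 3-jets of $T$ and $T_\infty$ commute, contrary to admissibility. ∎
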